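# Knowing the Rope: Tight Round Complexity of Two-Layer Federated Learning with a Known Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

In the FedSep framework of Li and Huang, a client decodes a communication parameter into a learning parameter, trains it, and encodes the update with the transposed Jacobian of the decoder. If the decoding problem has condition number $\kappa$, the existing analysis needs $O(\kappa^3\epsilon^{-2})$ rounds to reach gradient norm $\epsilon$, even without noise. We determine how far this can be improved when the server knows the decoders and the clients keep this encoder. For exact gradients, fixed regularity constants, $\kappa\ge6$ and small $\epsilon$, the dimension-free round complexity is
$$\Theta\big(\kappa^2\epsilon^{-2}+\kappa^{7/3}\epsilon^{-5/3}\big).$$
If each client instead uses one stochastic gradient of variance at most $\sigma^2$ per round, the complexity is multiplied by $\Theta(1+\kappa^2\sigma^2/\epsilon^2)$. Both results follow from matching bounds for general smooth decoders, with no logarithmic gap. The upper bound changes only the server. The lower bound holds in polynomial dimension for every randomized server and, with exact gradients, for any number of local gradient steps.

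## 1 Introduction

In Federated Learning (FL), the parameter that clients exchange need not be the one they train. FedSep [11] gives each client a communication layer $x$ and a learning layer $y$. A decoder $y=D(x)$, defined by a strongly convex minimization problem, connects the two. The client improves $y$ on its private loss $f$ and maps the update back through the transposed Jacobian $J(x)^\top$ of the decoder. The server then performs approximate gradient descent on $h=f\circ D$.

This design has a cost. The Hessian of $h$ has two parts:
$$\nabla^2h=J^\top\nabla^2f\,J+\sum_k\partial_kf\;\nabla^2D_k .$$
The first is $O(\kappa^2)$. The second comes from the curvature of the decoder and can be of order $\kappa^3$. Accordingly, Theorem 3.7 of [11] gives $O(\kappa^3\epsilon^{-2})$ rounds when its noise and drift terms are negligible, and Corollary 3.8 gives $O(\kappa^5\epsilon^{-4})$ rounds with stochastic gradients. (Our $\epsilon$ bounds the gradient norm, whereas in [11] it bounds the square.)

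However, the decoder is often part of the protocol and contains no private data. The sketch decoder of [11, Section 4.1] is of this kind. The server then knows every $\nabla^2D_k$. It lacks the weights $\partial_kf$, because the encoder discards the part of $\nabla f$ that is normal to the image of $D$. How much does knowledge of the decoder help, and how much does the encoder still cost?

We answer both questions up to constant factors. The main **contributions** are:

1. We give a server that learns the missing weights from ordinary encoded gradients. When it knows the decoders and gradients are exact, it needs $O(\kappa^2\epsilon^{-2}+\kappa^{7/3}\epsilon^{-5/3})$ rounds. With one sample of constant variance per client and round, it needs $O(\kappa^4\epsilon^{-4}+\kappa^{13/3}\epsilon^{-11/3})$ rounds.
2. We prove that, for $\kappa\ge6$, small $\epsilon$ and sufficiently high dimension, no server that receives FedSep's encoded updates can improve either bound.
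3. For general smooth decoders and small $\epsilon$, we obtain the tight dimension-free dependence on all regularity constants. With exact gradients, linear losses cost $\Theta(\epsilon^{-4/3})$ rounds, and decoders of unrestricted curvature cost $\Theta(\epsilon^{-3})$ rounds.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $[n]=\{1,\dots,n\}$, and $e_a$ is a coordinate vector. We write $\partial_\xi^k$ for the $k$-th derivative in direction $\xi$. The letter $K$ denotes an absolute constant that may change between occurrences. A point $x$ is $\epsilon$-stationary if $\|\nabla h(x)\|\le\epsilon$.

## 2 Related Works

**Federated and Bilevel Optimization.** The $O(\kappa^3)$ smoothness of a bilevel objective goes back to [8]. Federated problems with one lower-level problem per client are studied in [11, 12]. Chen, Ji and Zhang [5] prove an $\Omega(\kappa^{5/2}\epsilon^{-2})$ lower bound on first-order oracle calls. Zhang et al. [13] obtain $\widetilde\Theta(\kappa^{7/2}\epsilon^{-2})$, together with nearly tight noise terms. These bounds charge for queries to the lower-level problem, which are free in our setting. The closest lower bound is [13, Theorem F.1]. It gives $\Omega(\kappa^2\epsilon^{-2}+\kappa^4\sigma^2\epsilon^{-4})$ oracle calls for a public quadratic lower level, which corresponds to our first term. Our second term requires a curved decoder.

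**Using Composite Structure.** Lavington et al. [10] minimize surrogates built from a known inner map and the full gradient of the outer loss. Our server never receives that gradient. Estimating the second part of the Hessian from secant information is the idea behind structured quasi-Newton methods [7]. Jiang, Mokhtari and Patitucci [9] learn a Hessian online and obtain dimension-dependent rates. We learn a bounded vector instead, which makes the rate dimension-free. Our analysis uses the least-mean-squares potential argument [4], a moving comparator [14], and a random query point along each step [6].

**Lower Bound Techniques.** We build on chains with a confining term [3], the division of alternate links between two machines [2], and oracles that reveal a link with small probability [1]. Zhang et al. [13] keep an upper-level gradient bounded by letting a coarse chain select among fine chains, and our hard function has a similar two-scale form. The additional requirement here is that the whole decoder is public. We therefore represent every possible link by a public feature and hide the instance in the weights that the loss puts on these features.

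## 3 Training Through a Known Decoder

There are $M$ clients. Client $i$ has a loss $f^{(i)}:\mathbb R^{d_i}\to\mathbb R$ and a decoder $D^{(i)}:\mathbb R^p\to\mathbb R^{d_i}$ with Jacobian $J^{(i)}$. The objective is
$$h(x)=\frac1M\sum_{i=1}^Mf^{(i)}\big(D^{(i)}(x)\big).\tag{1}$$

In one **round**, the server sends a point $x$, a number of steps $I$ and a step size $\eta$. Client $i$ sets $y_0=D^{(i)}(x)$, performs $I$ steps $y_l=y_{l-1}-\eta\nabla f^{(i)}(y_{l-1})$, and returns
$$J^{(i)}(x)^\top(y_0-y_I).\tag{2}$$
This is the client of [11, Algorithm 1] with exact decoding and encoding. With exact gradients, $I$ is arbitrary. With stochastic gradients we fix $I=1$, so that a round uses one sample per client. The server knows the decoders and the constants in Section 3.1. It may be randomized and has unlimited computation.

We stack the clients by setting
$$D=M^{-1/2}(D^{(1)},\dots,D^{(M)}),\qquad f(y)=\frac1M\sum_if^{(i)}(\sqrt M\,y^{(i)}).$$
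Then $h=f\circ D$. Let $J$ be the Jacobian of $D$. For $I=\eta=1$, the average reply is an unbiased estimate of $\nabla h(x)=J(x)^\top\nabla f(D(x))$. Algorithm 1 uses only such averages.

> **Algorithm 1** Server for a known decoder
>
> 1. **Input:** iterations $T$, radius $\delta$, inner steps $P$. Set $\Lambda=2\min\{G,H\delta\}$.
> 2. Set $x_1=z_0=0$ and $v_1=0$. Obtain an estimate $r_0$ of $\nabla h(z_0)$ from the clients.
> 3. **For** $t=1,\dots,T$:
>    - *Model stage.* Define $F_t(z)=r_{t-1}+\big(J(z)-J(z_{t-1})\big)^\top v_t$. From $x_{t,0}=x_t$, take $P$ steps $x_{t,k+1}=x_{t,k}-\frac\delta P\frac{F_t(x_{t,k})}{\|F_t(x_{t,k})\|}$, with $0/0=0$. Set $x_{t+1}=x_{t,P}$.
>    - *Query stage.* Draw $k$ uniformly from $\{0,\dots,P-1\}$ and set $z_t=x_{t,k}$. Obtain an estimate $r_t$ of $\nabla h(z_t)$.
>    - *Correction stage.* Let $A_t=J(z_t)-J(z_{t-1})$. Let $v_{t+1}$ be the projection of $v_t+\Lambda^{-2}A_t\big(r_t-F_t(z_t)\big)$ onto $\{v:\|v\|\le C\}$.
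> 4. **Output** $z_t$ for a uniformly random $t\in[T]$.

**Model Stage.** The vector $v_t$ stands in for the gradient in the learning layer. The field $F_t$ predicts how $\nabla h$ changes when the Jacobian changes. Following this field needs no communication.

**Query Stage.** One random point measures, in expectation, the prediction error along the whole path.

**Correction Stage.** A large prediction error moves $v_t$ toward the true gradient. That gradient is bounded and moves slowly, so large errors are rare.

### 3.1 Convergence Analysis

Let $C,G,H,\Delta>0$ and $L,\sigma\ge0$.

**Assumption 3.1.** Each $f^{(i)}$ is $L$-smooth and satisfies $\|\nabla f^{(i)}\|\le C$.

**Assumption 3.2.** Each $J^{(i)}$ is $H$-Lipschitz and satisfies $\|J^{(i)}\|\le G$.

**Assumption 3.3.** $h(0)-\inf h\le\Delta$.

**Assumption 3.4.** Stochastic gradients of $f^{(i)}$ use fresh samples, are unbiased, and have variance at most $\sigma^2$.

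The stacked $f$ and $D$ satisfy the first two assumptions with the same constants. Hence $h$ is $L_h$-smooth with $L_h=G^2L+CH$. Define
$$N_1=\frac{G^2L\Delta}{\epsilon^2},\qquad N_2=\frac{CH\Delta}{\epsilon^2},\qquad B=\frac{C^2G^2}{\epsilon^2},\qquad S=1+\frac{GL\Delta}{C\epsilon}=1+\frac{N_1}{\sqrt B}.$$
Gradient descent needs $O(1+N_1+N_2)$ rounds. The rate we establish is
$$\mathcal R=N_1+\min\big\{S^{1/3}N_2^{2/3},\;SB\big\}.\tag{3}$$

The main step of the upper bound controls the prediction error.

**Proposition 3.5.** *Suppose Assumptions 3.1 and 3.2 hold and $\mathbb E\|r_t-\nabla h(z_t)\|^2\le\varsigma^2$ for all $t$. Then*
$$\Big(\frac1T\sum_{t=1}^T\mathbb E\|\nabla h(z_t)-F_t(z_t)\|^2\Big)^{1/2}\le\Lambda\sqrt{\frac{C^2}T+8CGL\delta}+4G^2L\delta+3\varsigma .$$

**Theorem 3.6.** *Suppose Assumptions 3.1–3.4 hold and $\epsilon\le CG$. With suitable parameters, Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $2/3$ after*
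$$O\big((1+\mathcal R)(1+G^2\sigma^2/\epsilon^2)\big)$$
*rounds. The server computes $O(1+N_1+N_2)$ products with $J$ or $J^\top$.*

Appendix A contains the proofs.

*Remark 1.* Proposition 3.5 allows biased estimates. Inexact decoding, a truncated Neumann series and local drift are therefore harmless as long as the root mean square error of each $r_t$ is at most $\epsilon/90$.

### 3.2 Lower Bound

**Theorem 3.7.** *There is an absolute constant $c>0$ with the following property. Suppose*
$$\epsilon\le c\,CG\min\{1,\;C^2/(L\Delta)\}\qquad\text{and}\qquad\mathcal R\ge1/c,$$
*where the minimum is $1$ if $L=0$. Then there is a decoder satisfying Assumption 3.2, shared by two clients, for which the following holds. For every randomized server that receives the replies (2) and uses at most*
$$c\,\mathcal R\,(1+G^2\sigma^2/\epsilon^2)$$
*rounds, there are losses and gradient oracles satisfying Assumptions 3.1, 3.3 and 3.4 on which its output is $\epsilon$-stationary with probability at most $1/5$. The dimensions are polynomial in $\mathcal R(1+G^2\sigma^2/\epsilon^2)$.*

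The proof is in Appendix B. The following informal count explains the exponents.

Suppose the loss puts weight $C/\sqrt n$ on each of $n$ decoder features, and these features form a hidden chain. Each link has curvature $CH/\sqrt n$, so it uses up $\epsilon^2\sqrt n/(CH)$ of the gap $\Delta$. A single chain can therefore have length $n\asymp N_2^{2/3}$.

A nonlinear loss can move its gradient to fresh features and start a new chain. This takes distance $C/L$ in the learning layer and costs $C\epsilon/(GL)$ of the gap. About $S$ chains thus fit, each of length $(N_2/S)^{2/3}$. The Lipschitz bound on the decoder caps each length at $B$.

## 4 Application to FedSep

### 4.1 Decoders Defined by Strongly Convex Problems

In [11], the decoders are $D^{(i)}(x)=\arg\min_yg^{(i)}(x,y)$. The conditions on $g^{(i)}$ used there are the following, with one constant $\rho$ for both Hessian blocks.

**Assumption 4.1.** Each $g^{(i)}$ is $L$-smooth and is $\mu$-strongly convex in $y$. The blocks $\nabla_{xy}g^{(i)}$ and $\nabla_{yy}g^{(i)}$ are $\rho$-Lipschitz. We write $\kappa=L/\mu$.

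**Corollary 4.2.** *Fix $L,C,\rho,\Delta>0$. There is $\epsilon_0>0$ such that the following holds for all $\kappa\ge6$, $\epsilon\le\epsilon_0$ and $\sigma\ge0$. Suppose the server knows the $g^{(i)}$ and receives the replies (2). Over all dimensions and all instances satisfying Assumptions 3.1, 3.3, 3.4 and 4.1, the optimal worst-case number of rounds for finding an $\epsilon$-stationary point with probability $2/3$ is*
$$\Theta\left(\Big(\frac{\kappa^2}{\epsilon^2}+\frac{\kappa^{7/3}}{\epsilon^{5/3}}\Big)\Big(1+\frac{\kappa^2\sigma^2}{\epsilon^2}\Big)\right).$$
*The number $\epsilon_0$ and the hidden constants depend only on $L,C,\rho,\Delta$.*

Appendix C gives the proof. With known decoders, both bounds quoted from [11] thus improve by a factor of order $\min\{\kappa,\kappa^{2/3}\epsilon^{-1/3}\}$, and by no more.

*Remark 2.* Suppose clients could upload their exact learning-layer gradients. The server could then set $v_t=\nabla f(D(z_{t-1}))$, much as in [10]. The prediction error would be at most $2G^2L\delta$, and Eq. (4) below would give $O(1+N_1)$ rounds. The term $\kappa^{7/3}\epsilon^{-5/3}$ is therefore the price of the encoder. It dominates when $\kappa\epsilon>1$.

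### 4.2 Linear Losses and Highly Curved Decoders

Two extremes of Eq. (3) follow directly from Theorems 3.6 and 3.7.

**Corollary 4.3.** *Let $\sigma=0$ and suppose the conditions of Theorem 3.7 hold.*

*a) For linear losses ($L=0$), the dimension-free round complexity is $\Theta\big(\min\{(CH\Delta)^{2/3}\epsilon^{-4/3},\,C^2G^2\epsilon^{-2}\}\big)$.*

*b) For every $H$, it is $O(C^2G^2\epsilon^{-2}+CG^3L\Delta\epsilon^{-3})$. This is tight once $N_2\ge SB^{3/2}$.*

Part b) applies to any mollification of a $G$-Lipschitz decoder, with a number of rounds independent of the smoothing radius. The unsmoothed LASSO decoder of [11] lies outside our assumptions, as it lies outside those of [11].

## 5 Conclusion

We determined the dimension-free round complexity of FedSep with known smooth decoders at small target accuracy. With exact gradients and fixed accuracy, the optimal dependence on the condition number is $\kappa^{7/3}$. This lies strictly between the $\kappa^3$ bound for gradient descent and the $\kappa^2$ available from unencoded gradients. The upper bound does not cover decoders that depend on private data. The lower bound concerns the Jacobian encoder in high dimension and does not restrict other message formats.

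## A Proof for the Convergence of Algorithm 1

### A.1 Prediction Error

*Proof of Proposition 3.5.* Let $u_t=\nabla f(D(z_t))$ and $\zeta_t=r_t-\nabla h(z_t)$. Both $z_{t-1}$ and $z_t$ lie within $\delta$ of $x_t$. Hence $\|A_t\|\le\Lambda$ and $\|u_t-u_{t-1}\|\le2GL\delta$. Since $\nabla h(z_t)=J(z_t)^\top u_t$, we have $r_t-F_t(z_t)=a_t+b_t$, where
$$a_t=A_t^\top(u_t-v_t),\qquad b_t=J(z_{t-1})^\top(u_t-u_{t-1})+\zeta_t-\zeta_{t-1}.$$
The projection does not increase the distance to $u_t$, so
$$\|v_{t+1}-u_t\|^2\le\|v_t-u_t\|^2+\frac{\|a_t+b_t\|^2-2\langle a_t,a_t+b_t\rangle}{\Lambda^2}=\|v_t-u_t\|^2+\frac{\|b_t\|^2-\|a_t\|^2}{\Lambda^2}.$$
All $u_t$ and $v_t$ have norm at most $C$. Therefore
$$\|v_{t+1}-u_{t+1}\|^2-\|v_{t+1}-u_t\|^2\le4C\|u_{t+1}-u_t\|\le8CGL\delta .$$
Summing the two inequalities over $t$ gives
$$\sum_t\|a_t\|^2\le\Lambda^2(C^2+8CGL\delta T)+\sum_t\|b_t\|^2 .$$

Write $\operatorname{rms}(a)=(\frac1T\sum_t\mathbb E\|a_t\|^2)^{1/2}$. By Minkowski's inequality, $\operatorname{rms}(b)\le2G^2L\delta+2\varsigma$. Thus
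$$\operatorname{rms}(a)\le\Lambda\sqrt{C^2/T+8CGL\delta}+2G^2L\delta+2\varsigma .$$
Finally, $\nabla h(z_t)-F_t(z_t)=a_t+J(z_{t-1})^\top(u_t-u_{t-1})-\zeta_{t-1}$. A second use of Minkowski's inequality gives the claim. □

### A.2 Proof of the Convergence Theorem

For any vectors $w$ and $F$, we have $\langle w,F/\|F\|\rangle\ge\|w\|-2\|w-F\|$, including when $F=0$. By smoothness,
$$h(x_{t,k+1})\le h(x_{t,k})-\frac\delta P\Big(\|\nabla h(x_{t,k})\|-2\|\nabla h(x_{t,k})-F_t(x_{t,k})\|\Big)+\frac{L_h\delta^2}{2P^2}.$$
The field $F_t$ and the path are fixed before $z_t$ is drawn. Summing over $k$ and $t$ and taking expectations gives
$$\frac1T\sum_t\mathbb E\|\nabla h(z_t)\|\le\frac\Delta{T\delta}+\frac{L_h\delta}{2P}+\frac2T\sum_t\mathbb E\|\nabla h(z_t)-F_t(z_t)\|.\tag{4}$$

Choose $\delta=15\Delta/(T\epsilon)$ and $P=\lceil8L_h\delta/\epsilon\rceil$. Form each $r_t$ by averaging $\max\{1,\lceil(90G\sigma/\epsilon)^2\rceil\}$ rounds, so that we may take $\varsigma=\epsilon/90$. Then $C^2/T+8CGL\delta\le121C^2S/T$. By Proposition 3.5, the right side of (4) is at most
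$$\epsilon\left(\frac1{15}+\frac1{16}+\frac1{15}+\frac{120N_1}T+44\min\Big\{\sqrt B,\frac{15N_2}T\Big\}\sqrt{\frac ST}\right).$$
For $T=\lceil K\mathcal R\rceil$ with $K$ large, each of the last two terms in the parentheses is at most $1/15$. The output then has expected gradient norm at most $\epsilon/3$, and Markov's inequality gives the success probability.

The server uses $O(TP)=O(T+N_1+N_2)$ Jacobian products. Since $B\ge1$, we have $S^{1/3}N_2^{2/3}\le S+N_2\le1+N_1+N_2$, which gives the stated count. This proves Theorem 3.6. □

## B Proof of the Lower Bound

We construct a normalized instance with positive integer parameters $m,n,q$ and rescale it in Section B.5. No constant $K$ depends on these parameters. By polarization, it suffices to bound derivatives along a single direction $\xi$.

### B.1 The Hard Function

Fix smooth nonincreasing functions $\alpha,\beta,\gamma:\mathbb R\to[0,\infty)$, constant on $(-\infty,-1]$, such that:

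- $\alpha=1$ on $(-\infty,\frac1{16}]$ and $\alpha=0$ on $[\frac18,\infty)$;
- $\beta\le1$, $\beta'\le-\frac18$ on $[0,4]$, and $\beta=0$ on $[5,\infty)$;
- $\gamma'\le-1-3|\alpha'|$ on $[\frac1{16},\frac18]$, and $\gamma=0$ on $[\frac14,\infty)$.

**Blocks.** The vector $x$ consists of blocks in $\mathbb R^q$, arranged in $m$ stages. Stage $j$ contains the *fast* blocks $x_{j,1},\dots,x_{j,2n}$. If $j<m$, they are followed by one *slow* block $\tau_j$. Let $x_F$ collect all fast blocks.

Put $\hat x_b=x_b$ for a fast block $b$, and $\hat x_b=x_b/n$ for a slow block. Each block has a hidden index $a_b\in[q]$. Define
$$t_b=\|\hat x_b-e_{a_b}\|^2,$$
and write $s_j$ for the value of $t_b$ at the block $\tau_j$.

**Links.** Stage $j$ has the following links, each directed from a tail to a head:

- a link with head $x_{j,1}$ and no tail;
- the links $x_{j,l-1}\to x_{j,l}$ for $2\le l\le2n$;
- if $j<m$, the links $x_{j,l}\to\tau_j$ for $n<l\le2n$.

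For a link $e$, let $\psi_e=\alpha(t_{\rm tail})\beta(t_{\rm head})$, where the first factor is $1$ if there is no tail. Set
$$V_j=-\sum_{e\text{ in stage }j}\psi_e\in[-3n,0].$$
This function is nondecreasing in every $t_b$.

**Gates.** Let $\pi_0=1$ and $\pi_j=\alpha(s_j)$ for $1\le j<m$. Set
$$w_j=\pi_{j-1}\prod_{k=j}^{m-1}(1-\pi_k).$$
In independent trials with success probabilities $\pi_0,\dots,\pi_{m-1}$, the number $w_j$ is the probability that trial $j-1$ is the last success. In particular, $\sum_jw_j=1$.

With $\lambda=1/32$, define
$$\bar h=\sum_{j=1}^mw_jV_j+U+\lambda\varrho\,\phi_0,\tag{5}$$
$$U=\sum_{j<m}\Big(\lambda\sqrt{n^2+\|\tau_j\|^2}-n\gamma(s_j)\Big),\qquad\phi_0=\sqrt{\varrho^2+\|x_F\|^2}.$$
Here $\varrho=2(K_1+1)\sqrt n/\lambda$, where the absolute constant $K_1$ comes from Lemma B.1 b) and does not depend on $\varrho$. We call the square-root terms *confining*. Direct differentiation gives
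$$\|\nabla U\|\le K\sqrt m,\qquad\|\nabla^2U\|\le K/n,\qquad\|\nabla^k\phi_0\|\le K\phi_0^{1-k}\quad(k=1,2,3).\tag{6}$$

### B.2 Derivative Bounds and Stationary Points

For a direction $\xi$ and a link $e$, let $\nu_e=\|\hat\xi_{\rm tail}\|+\|\hat\xi_{\rm head}\|$, omitting a missing tail. A fast block lies in at most three links, and a slow block lies in $n$ links. Hence
$$\sum_e\nu_e^2\le6\|\xi\|^2.\tag{7}$$

**Lemma B.1.** *a) For each link $e$ there is a smooth vector-valued map $\phi_e$, independent of the hidden indices, with $\|\partial_\xi^k\phi_e\|\le K\nu_e^k$ for $0\le k\le3$. Moreover, $\psi_e$ is the inner product of $\phi_e$ with a vector of norm $2$, or of norm $\sqrt2$ if $e$ has no tail.*

*b) If $V$ is the sum of $\psi_e$ over any set of links in one stage, then $|V|\le3n$, $\|\nabla V\|\le K_1\sqrt n$ and $\|\nabla^2V\|\le K$.*

*Proof.* For $\psi\in\{\alpha,\beta\}$, define $\Phi_\psi:\mathbb R^q\to\mathbb R^{1+q}$ by
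$$\Phi_\psi(z)_0=\psi(\|z\|^2+1),\qquad\Phi_\psi(z)_a=\psi(\|z-e_a\|^2)-\psi(\|z\|^2+1).$$
Then $\psi(\|z-e_a\|^2)=\langle e_0+e_a,\Phi_\psi(z)\rangle$. The map vanishes for $\|z\|\ge4$, and its coordinate $0$ has bounded derivatives.

For $a\ge1$, coordinate $a$ equals $Q(\|z\|^2,z_a)$, where $Q(r,s)=\psi(r+1-2s)-\psi(r+1)$. Since $Q(r,0)=0$, the function $Q$ and its pure $r$-derivatives are $O(|s|)$.

Differentiate coordinate $a$ at most three times in a unit direction $\xi$, at a point with $\|z\|\le4$. Each resulting term contains a factor $\xi_a$ or one of these $O(|z_a|)$ quantities, and its other factors are bounded. The result is therefore at most $K(|z_a|+|\xi_a|)$ in absolute value. Summing squares over $a$ shows that $\Phi_\psi$ and its first three derivatives are bounded by $K$.

Take $\phi_e=\Phi_\alpha(\hat x_{\rm tail})\otimes\Phi_\beta(\hat x_{\rm head})$ and the vector $(e_0+e_{a_{\rm tail}})\otimes(e_0+e_{a_{\rm head}})$, omitting the first factors if there is no tail. The product rule proves a). Part b) follows from a), Eq. (7) and the Cauchy–Schwarz inequality. □

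Let $\phi=(\phi_0,(\phi_e)_e)$. Then $V_j=\langle\omega_j,\phi\rangle$ for vectors $\omega_j$ with disjoint supports that avoid the coordinate of $\phi_0$. The norms $\|\omega_j\|\le\sqrt{12n}$ do not depend on the hidden indices.

**Lemma B.2.** *For $k=1,2$, we have $\sum_j|\partial_\xi^kw_j|\le K\|\xi\|^k/n^k$.*

*Proof.* It suffices to bound the derivatives of $W=\sum_j\pm w_j$ for every fixed choice of signs. This function is multilinear in $\pi_1,\dots,\pi_{m-1}$. The outcome of trial $k$ affects the last success only if all later trials fail. Hence, for $k<l$,
$$\Big|\frac{\partial W}{\partial\pi_k}\Big|\le2Q_k,\qquad\Big|\frac{\partial^2W}{\partial\pi_k\partial\pi_l}\Big|\le2Q_{kl},$$
where $Q_k=\prod_{r>k}(1-\pi_r)$ and $Q_{kl}=\prod_{r>k,\,r\ne l}(1-\pi_r)$.

The events "$k$ is the last success" are disjoint, as are the events "$k,l$ are the last two successes". Thus $\sum_k\pi_kQ_k\le1$ and $\sum_{k<l}\pi_k\pi_lQ_{kl}\le1$.

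Each $\pi_k$ is a nonnegative function of $\tau_k$ with Hessian bounded by $K/n^2$. This implies $\|\nabla\pi_k\|\le K\sqrt{\pi_k}/n$. Writing $\xi_k$ for the $\tau_k$-block of $\xi$, we obtain
$$|\partial_\xi W|\le\frac Kn\sum_kQ_k\sqrt{\pi_k}\|\xi_k\|,$$
$$|\partial_\xi^2W|\le\frac K{n^2}\Big(\|\xi\|^2+\sum_{k<l}Q_{kl}\sqrt{\pi_k\pi_l}\|\xi_k\|\|\xi_l\|\Big).$$
Since $Q_k,Q_{kl}\le1$, the Cauchy–Schwarz inequality finishes the proof. □

**Lemma B.3.** *We have $\bar h(0)-\inf\bar h\le K_2mn$ for an absolute constant $K_2$. If the last block $x_{m,2n}$ has $t_b>1/16$, then $\|\nabla\bar h(x)\|\ge1/128$.*

*Proof.* The confining terms are minimized at $0$. The remaining terms take values in $[-3n-mn\gamma(0),0]$. This proves the first claim.

If $\|x_F\|\ge\varrho$, the gradient with respect to $x_F$ has norm at least $\lambda\varrho/2-K_1\sqrt n\ge1$. So assume $\|x_F\|<\varrho$.

For a block with $r_b:=\sqrt{t_b}>0$, let $\partial_b$ denote the derivative in $x_b$ along the unit vector $(\hat x_b-e_{a_b})/r_b$. The inner product of this vector with $\hat x_b$ is at least $r_b-1$. Let $Y$ be the sum of the confining terms. Its gradient in block $b$ is $\lambda\hat x_b$ times a positive factor. That factor is $\varrho/\phi_0\in[\frac12,1]$ for a fast block, and $(1+\|\hat x_b\|^2)^{-1/2}\in[\frac1{r_b+2},1]$ for a slow block. Therefore
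$$\partial_bY\ge-\lambda\ \text{ always},\qquad\partial_bY\ge\lambda/4\ \text{ if }r_b\ge2.\tag{8}$$

*Case 1: some $s_j$ lies in $(\frac1{16},\frac18)$.* The sum $\sum_kw_kV_k$ is the expectation of a quantity in $[-3n,0]$. Its partial derivative in $\pi_j$ is therefore at most $3n$ in absolute value. For $b=\tau_j$, monotonicity of $V_j$ gives
$$\partial_b\bar h\ge\frac{2r_b}n\big(-3n|\alpha'(s_j)|-n\gamma'(s_j)\big)-\lambda\ge\frac12-\lambda .$$

*Case 2: no $s_j$ lies in $(\frac1{16},\frac18)$.* All gates have zero gradient. One gate $w_j$ equals $1$ and the others vanish. Stage $j$ contains a block with $t_b>1/16$: its slow block if $j<m$, and the last block if $j=m$. Let $b$ be the first such block in that stage.

The terms $V_j$ and $-n\gamma(s_k)$ contribute nonnegatively to $\partial_b\bar h$. If $r_b\ge2$, Eq. (8) gives $\partial_b\bar h\ge1/128$.

Otherwise $\frac14<r_b<2$. Every link with head $b$ has tail factor $1$. A fast block has one such link and $\partial_bt_b=2r_b$. A slow block has $n$ such links and $\partial_bt_b=2r_b/n$. In both cases,
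$$\partial_b\bar h\ge-2r_b\beta'(t_b)-\lambda\ge\frac1{16}-\frac1{32}.\qquad\square$$

### B.3 The Decoder and the Losses

The normalized decoder is $\bar D(x)=(x,\theta\phi(x))$, with a parameter $\theta\ge0$. It does not depend on the hidden indices. We write $y=(u,v)$ and $v=(v_0,(v_e)_e)$.

**Lemma B.4.** *There are absolute constants $\theta_0\in(0,1)$ and $K_3$ such that the following holds for $\theta\le\theta_0$.*

*a) The Jacobian $\bar J$ of $\bar D$ has norm at most $2$ and is $K_3\theta$-Lipschitz.*

*b) There is a smooth function $\Gamma(y)$, independent of the hidden indices, such that $\nabla\Gamma(\bar D(x))=(x,0)$. Its Hessian has spectrum in $[\frac12,\frac32]$ and is $K_3\theta$-Lipschitz.*

*Proof.* By Lemma B.1, (6) and (7), the first two derivatives of $\phi$ are bounded by $K$. This proves a).

For b), fix a smooth $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\Gamma=\frac12\|y\|^2+E_0+\sum_eE_e$, where
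$$E_e=\chi(\|v_e\|^2)\Big(\tfrac{\theta^2}2\|\phi_e(u)\|^2-\theta\langle v_e,\phi_e(u)\rangle\Big),$$
$$E_0=Q(\phi_0(u),v_0),\qquad Q(r,s)=\chi(s^2/r^2)\Big(\tfrac{\theta^2}2r^2-\theta rs\Big).$$

Let $k\in\{2,3\}$. Lemma B.1 gives $|\partial_\xi^kE_e|\le K\theta(\nu_e+\|\xi_{v_e}\|)^k$, where $\nu_e$ refers to the $u$-part of $\xi$. By (7), these bounds sum to at most $K\theta\|\xi\|^k$.

The function $Q$ is homogeneous of degree two and vanishes for $|s|\ge2r$. Its partial derivatives of order $l\le3$ are thus bounded by $K\theta r^{2-l}$. By (6) and the chain rule, $\|\nabla^kE_0\|\le K\theta\phi_0^{2-k}\le K\theta$. The claims about the Hessian follow for small $\theta_0$.

For small $\theta_0$, all cutoffs equal $1$ near the image of $\bar D$. There $\Gamma=\frac12\|u\|^2+\frac12\|v-\theta\phi(u)\|^2$, which gives the stated gradient. □

We use two families of losses. In both, the objective (1) equals $\bar h$.

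**Family A** ($\theta=0$). Divide each stage into $n+1$ *groups*: each of the first $n$ fast blocks is a group, and the remaining blocks form one group. Number the groups consecutively from $1$ to $m(n+1)$. The *level* of a link is the group of its head.

Client $i\in\{1,2\}$ holds the function of $u$ obtained from $\bar h(u)$ by doubling the links whose level has the parity of $i$ and deleting the other links. By Lemmas B.1, B.2 and Eq. (6), each of these losses $\bar f$, and also $\bar h$ itself, satisfies
$$\|\nabla\bar f\|\le K(\sqrt n+\sqrt m),\qquad\|\nabla^2\bar f\|\le K.\tag{9}$$

**Family B** ($\theta>0$). Fix a smooth compactly supported function $\operatorname{sat}$ that is the identity on $[-3,3]$. Both clients hold
$$\bar f(u,v)=\frac{n^{3/2}}\theta\sum_jw_j(u)\operatorname{sat}\Big(\frac{\langle\omega_j,v\rangle}{n^{3/2}}\Big)+U(u)+\frac{\lambda\varrho}\theta v_0 .$$
If $m=1$, replace $\operatorname{sat}$ by the identity, so that $\bar f$ is linear.

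Since $\theta V_j/n^{3/2}\in[-3,0]$, we have $\bar f\circ\bar D=\bar h$. The argument of $\operatorname{sat}$ is linear, with gradient norm at most $K/n$. Lemma B.2 and Eq. (6) now give
$$\|\nabla\bar f\|\le K\Big(\frac{\sqrt n}\theta+\sqrt m\Big),\qquad\|\nabla^2\bar f\|\le\frac K{\theta\sqrt n},\tag{10}$$
and $\nabla^2\bar f=0$ if $m=1$.

### B.4 What a Reply Reveals

We use the same groups and levels for both families. Call a block *cold* if $t_b>1/4$. Say that $x$ *guesses* block $b$ if $e_{a_b}$ lies within distance $1/2$ of $\operatorname{span}\{x_b\}$.

Guessing requires $x_b\ne0$ and $(x_b)_{a_b}^2\ge\frac34\|x_b\|^2$. So a fixed $x$ guesses $b$ for at most one value of $a_b$. If $x$ does not guess $b$, then $b$ is cold at every point whose $b$-block is a multiple of $x_b$.

The *truncation at $k$* deletes all links of level greater than $k$. It also replaces $\alpha(s_j)$ and $\gamma(s_j)$ by $0$ for slow blocks in groups greater than $k$. We write $\bar h_k$ for the truncation of $\bar h$. It involves only the indices in groups $1,\dots,k$.

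**Lemma B.5.** *Suppose all blocks in groups greater than $k$ are cold at $x$. Near $x$, the functions $\bar h$ and $\bar h_k$ differ by at most one term $-w_j\psi_e$, where the head of $e$ is the first block of group $k+1$. A loss of Family A with no links of level $k+1$ equals its truncation at $k$ near $x$.*

*Proof.* The functions $\alpha(t_b)$ and $\gamma(t_b)$ vanish near $x$ for every cold block. Consider any link of level greater than $k$ other than the one named. If it has a tail, the tail lies in a group greater than $k$, so $\psi_e=0$ near $x$. If it has none, it starts a stage $j$ for which $\tau_{j-1}$ lies in a group greater than $k$. Then $w_j=0$ near $x$. □

**Lemma B.6.** *Let gradients be exact, let $0\le k<m(n+1)$, and suppose $x$ guesses no block in a group greater than $k$. In both families, the replies to $(x,I,\eta)$ are determined by $(x,I,\eta)$ and the indices in groups $1,\dots,k+1$.*

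*Proof. Family A.* Fix a client, and choose $k'\in\{k,k+1\}$ so that it has no links of level $k'+1$. Let $X$ be the set of points whose blocks in groups greater than $k'$ are multiples of the corresponding blocks of $x$. These blocks are cold throughout $X$. By Lemma B.5, the loss equals its truncation at $k'$ near every point of $X$.

The truncation depends on these blocks only through the confining terms. Its gradient in each of them is therefore a multiple of that block. Hence gradient descent stays in $X$ and coincides with gradient descent on the truncation.

*Family B.* Let $j^*$ be the stage containing group $k+1$. The blocks $\tau_j$ with $j\ge j^*$ are not guessed. As long as they remain multiples of their initial values, they are cold, and their gradients come only from the confining terms. By induction, they remain such multiples at every local step. In particular, $w_j=0$ near every iterate for all $j>j^*$.

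Near the iterates, $\bar f$ is therefore a function of $u$, $v_0$ and the numbers $\langle\omega_j,v\rangle$ for $j\le j^*$. That function involves only the indices of $\tau_1,\dots,\tau_{j^*-1}$. Each step moves $v$ by a combination of $\omega_1,\dots,\omega_{j^*}$ and the coordinate vector of $v_0$. These vectors are orthogonal, and their norms do not depend on the indices.

Consequently, the displacement of $u$ and the coefficients of the displacement of $v$ are determined by $(x,I,\eta)$, those slow indices, and the initial values $\langle\omega_j,v\rangle=\theta V_j(x)$ for $j\le j^*$. Since $\bar J(x)^\top(0,\omega_j)=\theta\nabla V_j(x)$, the reply is determined by the same data together with $\nabla V_j(x)$ for $j\le j^*$.

In these stages, every link of level greater than $k+1$ has a cold tail. So near $x$, the functions $V_j$ with $j\le j^*$ involve only groups $1,\dots,k+1$. □

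**Stochastic oracle.** Following [1], we can also hide the next link behind a coin. In this variant both clients hold the same loss $\bar f$, which is $\bar h(u)$ in Family A.

Let $k(u)$ be the last group containing a block that is not cold at $u$, or $0$ if there is none. Let $\zeta(u)=\nabla\bar h(u)-\nabla\bar h_k(u)$, evaluated with $k=k(u)$. By Lemmas B.1, B.2 and B.5, $\|\zeta(u)\|\le K_4$ for an absolute constant $K_4\ge1$. For a fresh coin $Z\sim\mathrm{Bernoulli}(\delta)$, the oracle returns
$$\nabla\bar f(u,v)+(Z/\delta-1)\big(\zeta(u),0\big).$$
It is unbiased and has variance at most $K_4^2/\delta$. With $I=1$, the reply at $x$ is
$$\eta\big(\nabla\bar h_{k(x)}(x)+(Z/\delta)\zeta(x)\big).\tag{11}$$
If $x$ guesses no block in a group greater than $k$, then $k(x)\le k$, and $k(x)$ is determined by groups $1,\dots,k$. So (11) is determined by groups $1,\dots,k$ when $Z=0$, and by groups $1,\dots,k+1$ when $Z=1$.

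**Lemma B.7.** *Let $T=mn$ for exact gradients, and $T=\lfloor mn/(20\delta)\rfloor$ for the stochastic oracle. Let $q=30mn(T+1)$, and draw the indices independently and uniformly. For any server using at most $T$ rounds, the output has $\|\nabla\bar h\|\ge1/128$ with probability at least $4/5$.*

*Proof.* We may assume that exactly $T$ rounds are used, and we treat the output as query $T+1$. Condition on the server's randomness and on all coins. Put $k_t=t$ in the exact case. In the stochastic case, let $k_t$ count the rounds among the first $t$ in which some client has $Z=1$.

Call query $t$ *bad* if it guesses a block in a group greater than $k_{t-1}$. By Lemma B.6 and Eq. (11), the replies to a query that is not bad are given by a function of the query and the indices in groups up to $k_t$. Extend this function arbitrarily, and consider the idealized run that always replies with it.

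In the idealized run, query $t$ depends only on groups up to $k_{t-1}$. There are at most $3mn$ blocks, so it is bad with probability at most $3mn/q$. With probability at least $9/10$, none of the $T+1$ queries is bad. On this event, the real and idealized runs coincide by induction.

If also $k_T\le mn<m(n+1)$, then the last block is cold at the output, and Lemma B.3 applies. In the exact case $k_T=mn$. In the stochastic case $\mathbb Ek_T\le2\delta T\le mn/10$, so $k_T\le mn$ with probability at least $9/10$. □

### B.5 Proof of Theorem 3.7

**Scaling.** Set $\ell=\Delta/(256K_2\epsilon mn)$, and rescale the decoder and each loss by
$$D(x)=\frac{G\ell}2\bar D(x/\ell),\qquad f(y)=256\,\epsilon\ell\,\bar f\Big(\frac{2y}{G\ell}\Big).\tag{12}$$
Then $h(x)=256\epsilon\ell\,\bar h(x/\ell)$ satisfies Assumption 3.3. A gradient of $\bar h$ of norm $1/128$ corresponds to a gradient of $h$ of norm $2\epsilon$. Queries, step sizes and replies change only by known factors, so Lemma B.7 still applies.

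We have $\nabla f=(512\epsilon/G)\nabla\bar f$ and $\nabla^2f=1024\epsilon(G^2\ell)^{-1}\nabla^2\bar f$. For a small absolute constant $c'$, Assumptions 3.1 and 3.2 therefore hold if
$$\|\nabla\bar f\|\le c'\sqrt B,\qquad mn\|\nabla^2\bar f\|\le c'N_1,\qquad\theta\le\theta_0,\qquad\theta mn\le c'N_2/\sqrt B.\tag{13}$$
We take $c'$ small enough that the last condition implies
$$K_3G\theta/\ell\le H.\tag{14}$$

In Family B, take $\theta=K_5\sqrt{n/B}$, with $K_5$ so large that the term $K\sqrt n/\theta$ in (10) is at most $c'\sqrt B/2$. By (9) and (10), there is an absolute $c_1\in(0,1)$ such that (13) holds under the following conditions:

- **(A)** $m,n\le c_1B$ and $mn\le c_1N_1$.
- **(B)** $m,n\le c_1B$, $mn^{3/2}\le c_1N_2$, and either $m=1$ or $m\le c_1N_1/\sqrt B$.

**Choice of $m$ and $n$.** Let $c\le c_1^2/16$. The hypotheses of the theorem give $\sqrt B\ge1/c$, $N_1\le cB^{3/2}$ and $\mathcal R\ge1/c$. We find admissible $m,n$ with $c_1^2\mathcal R/16\le mn\le\mathcal R$.

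If $N_1\ge\mathcal R/2$, use Family A with $m=n=\lfloor\sqrt{c_1N_1}\rfloor\ge1$. Then $n\le\sqrt{c_1c}\,B^{3/4}\le c_1B$, so (A) holds. Also $c_1\mathcal R/8\le mn\le\mathcal R$.

Otherwise, the minimum in (3) is at least $\mathcal R/2$. Use Family B with
$$m=\max\{1,\lfloor c_1N_1/\sqrt B\rfloor\},\qquad n=\lfloor n_0\rfloor,\qquad n_0=\min\{(c_1N_2/m)^{2/3},\,c_1B\}.$$
Then $c_1S/4\le m\le S$ and $m\le c_1B$. Hence $c_1^2\mathcal R/8\le mn_0\le\mathcal R$. Moreover, $m\le1+N_1/\sqrt B\le2c\mathcal R$, so $n_0\ge c_1^2/(16c)\ge1$. Thus $n\ge n_0/2$, and (B) holds.

**Noise.** Let $\delta=(512K_4\epsilon/(G\sigma))^2$, with $\delta=\infty$ if $\sigma=0$.

If $\delta>1/20$, then $G\sigma/\epsilon$ is bounded by an absolute constant. We use exact gradients and $T=mn$.

If $\delta\le1/20$, we use the stochastic oracle. Its rescaled variance is at most $\sigma^2$, and $T\ge mn/(40\delta)$.

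In both cases $T=\Theta\big(\mathcal R(1+G^2\sigma^2/\epsilon^2)\big)$. By Lemma B.7 and averaging, every server using at most $T$ rounds succeeds with probability at most $1/5$ for some choice of the indices. The dimensions of $x$ and $y$ are $O(mnq)$ and $O(mnq^2)$, which are polynomial in $T$. Decreasing $c$ if necessary completes the proof. □

## C Proof of Corollary 4.2

**Upper bound.** Under Assumption 4.1, each Jacobian is $-(\nabla_{yy}g)^{-1}\nabla_{yx}g$, evaluated at $(x,D(x))$. Its norm is at most $\kappa$. Its Lipschitz constant is at most
$$(1+\kappa)\Big(\frac\rho\mu+\frac{L\rho}{\mu^2}\Big)\le\frac{4\rho\kappa^3}L .$$
So Theorem 3.6 applies with $G=\kappa$ and $H=4\rho\kappa^3/L$.

**Lower bound.** Apply Theorem 3.7 with $G=\kappa/2$ and $H=\rho G^2/(4\mu)=\rho\kappa^3/(16L)$. Its hypotheses hold for all $\kappa\ge6$ once $\epsilon_0$ is small enough. It remains to realize the decoder (12) by an admissible $g$. With $\Gamma$ from Lemma B.4, $b=G\ell/2$ and $y=(u,v)$, let
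$$g(x,y)=2\mu b^2\,\Gamma(y/b)-\mu G\langle x,u\rangle .$$
This function does not depend on the hidden indices, and it has the following properties.

- The spectrum of $\nabla_{yy}g$ lies in $[\mu,3\mu]$.
- We have $\nabla_yg(x,D(x))=2\mu b\,(x/\ell,0)-\mu G\,(x,0)=0$. Hence $D(x)$ is the minimizer.
- The block $\nabla_{xy}g$ is constant with norm $\mu G=L/2$, and $\nabla_{xx}g=0$. So $g$ is smooth with constant $3\mu+L/2\le L$.
- By (14), $\nabla_{yy}g$ has Lipschitz constant at most $2\mu K_3\theta/b\le4\mu H/G^2=\rho$.

Thus $g$ satisfies Assumption 4.1.

**The rate.** For both choices of $(G,H)$,
$$N_1\asymp B\asymp\kappa^2\epsilon^{-2},\qquad N_2\asymp\kappa^3\epsilon^{-2},\qquad S\asymp\kappa/\epsilon .$$
Hence $S^{1/3}N_2^{2/3}\asymp\kappa^{7/3}\epsilon^{-5/3}$, which is at most a constant times $SB\asymp\kappa^3\epsilon^{-3}$. Therefore $\mathcal R\asymp\kappa^2\epsilon^{-2}+\kappa^{7/3}\epsilon^{-5/3}$, and the corollary follows from Theorems 3.6 and 3.7. □
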